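# WHICH CONJUGATE ASSOCIATED KERNELS NORMALIZE THEMSELVES? A RIGIDITY THEOREM ON COMPACT CONVEX SUPPORTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The total mass $C_n$ of an associated-kernel density estimator is usually random. We study it for conjugate kernels on a compact convex support $\mathbb T\subset\mathbb R^d$. These kernels are generated by a fixed convex potential and include the beta and Dirichlet kernels. We first show that $C_n\le 4^d$, and that $C_n\to1$ almost surely for every density as the bandwidth $h$ vanishes.

The main result is a classification. The mass computed on the grid $h\mathbb Z^d$ is non-random for infinitely many bandwidths $h=1/k$ if and only if, in lattice coordinates, $\mathbb T$ is a product of simplices and the kernel is a product of Dirichlet kernels. No regularity of the boundary is assumed. On rational Delzant polytopes, among kernels with gamma-type boundary behaviour, the same kernels are the only ones for which $C_n$ itself is non-random to all orders in $h$. A trapezoid shows that this lattice condition cannot be omitted.

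As an application, a polarized compact toric Kähler manifold whose Bergman coefficients are all constant is a product of projective spaces. This settles the toric case of the homogeneity question for regular quantizations.

*MSC2020 subject classifications:* Primary 62G07; secondary 52B20, 32Q15, 62E10.

*Keywords and phrases:* Asymmetric kernel, balanced metric, Dirichlet kernel, Ehrhart polynomial, normalizing constant.

## 1. Introduction

Associated kernels adapt their shape to the support of the probability density function (pdf) being estimated. On compact supports, the standard examples are the beta kernel of Chen [10] and the Dirichlet kernel of Aitchison and Lauder [2]. Libengué Dobélé-Kpoka and Kokonendji [17] build such kernels by placing the mode at the target, and Kokonendji and Somé [16] give the multivariate framework. The resulting estimate need not integrate to one, which Bertin et al. [4] list among the drawbacks of the method.

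Esstafa et al. [13] study this total mass in dimension one. They prove its convergence under regularity conditions on the pdf, and they find that it is deterministic for some kernels. They also ask why it always lies near one, and whether a concentration inequality accounts for this. We answer that question for the following class, and we then determine the members of the class whose mass is not random.

**Definition 1.1.** Let $\mathbb T\subset\mathbb R^d$ be compact and convex with non-empty interior $\Omega$. Let $u$ be a convex function on $\mathbb T$ satisfying (A0) below, and let $L_y(x)=u(y)+\nabla u(y)\cdot(x-y)$. The *conjugate kernel* with potential $u$, target $x\in\mathbb T$ and bandwidth $h>0$ is
$$K_{x,h}(y)=\frac{e^{L_y(x)/h}}{Z_h(x)},\quad y\in\Omega,\qquad Z_h(x)=\int_\Omega e^{L_{y'}(x)/h}\,dy'. \tag{1.1}$$

For $x\in\Omega$, this pdf has mode $x$ and concentrates at $x$ as $h\to0$. The name refers to the form of the conjugate laws of Diaconis and Ylvisaker [11]. The potential does not depend on $h$.

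Given independent observations $X_1,\dots,X_n$ with pdf $f$ on $\mathbb T$, let $\widetilde f_n(x)=n^{-1}\sum_iK_{x,h}(X_i)$. Its mass, and its mass on the grid of mesh $h$, are
$$C_n=\int_{\mathbb T}\widetilde f_n(x)\,dx,\qquad C_n^\sharp=h^d\sum_{x\in\mathbb T\cap h\mathbb Z^d}\widetilde f_n(x).$$
They are the sample means of
$$c_h(y)=\int_{\mathbb T}K_{x,h}(y)\,dx,\qquad c_h^\sharp(y)=h^d\sum_{x\in\mathbb T\cap h\mathbb Z^d}K_{x,h}(y).$$
Inside $\Omega$, these two functions agree to all orders in $h$. For the beta kernel with $1/h$ an integer, the binomial theorem gives $C_n^\sharp=1+h$ for every sample. One might hope to obtain such an identity on any support by choosing the potential well. We prove that products of Dirichlet kernels are the only solutions.

This problem has a geometric counterpart. Zelditch [23] related Bernstein operators to Bergman kernels of toric manifolds; see also Tate [21]. In that correspondence, $c^\sharp_h$ is constant when the metric is *balanced* in the sense of Donaldson [12]. Metrics with all large multiples balanced are the *regular quantizations* of Cahen et al. [6].

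Arezzo et al. [3] asked whether a compact manifold with infinitely many balanced multiples of one metric must be homogeneous. They treated toric Kähler–Einstein manifolds of dimension at most four, among other cases. Cannas Aghedu and Loi [8] showed that homogeneity fails without compactness. To our knowledge, the general toric case was open. We settle it in every dimension and without an Einstein condition.

Section 2 gives the assumptions and examples. Section 3 states the results, and Section 4 contains an illustration and two applications. The longer proofs are in Section 5.

## 2. Assumptions and settings

The following condition holds throughout.

**(A0)** The function $u$ is convex and continuous on $\mathbb T$. It is $C^\infty$ with positive definite Hessian on $\Omega$, and $\|\nabla u\|\to\infty$ at the boundary.

Put $\kappa(\theta)=\max_{x\in\mathbb T}\{x\cdot\theta-u(x)\}$. By Legendre duality, $y\mapsto\theta=\nabla u(y)$ is a diffeomorphism from $\Omega$ onto $\mathbb R^d$, with inverse $\nabla\kappa$. Moreover,
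$$L_y(x)=x\cdot\theta-\kappa(\theta),\qquad V(y):=\{\nabla^2u(y)\}^{-1}=\nabla^2\kappa(\theta).$$

The next condition is a hypothesis of Theorem 3.5. In the proof of Theorem 3.4 it is derived.

**(A1)** The support is a polytope with rational vertices, given by one affine inequality $\ell_F\ge0$ for each facet $F$. Each vertex lies on exactly $d$ facets, and their gradients $\nabla\ell_F$ form a basis of $\mathbb Z^d$. The function $u-\sum_F\ell_F\log\ell_F$ extends smoothly to a neighbourhood of $\mathbb T$. The restriction of $u$ to the relative interior of each face has positive definite Hessian.

**Remark 2.1.** Such polytopes are called *Delzant*, and the conditions on $u$ are those of Guillemin [15] and Abreu [1]. The potential $x\log x$ generates the gamma kernel. Hence (A1) prescribes gamma-type behaviour across each facet.

**Example 2.2.** The following kernels satisfy (A0).

1. *Kernels of Dirichlet type.* Let $\Sigma_r=\{x\in[0,\infty)^r:\sum_i x_i\le1\}$. Suppose that, after a map $x\mapsto Ax+b$ with $A\in GL_d(\mathbb Z)$ and $b\in\mathbb Q^d$,
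$$\mathbb T=r_1\Sigma_{d_1}\times\dots\times r_p\Sigma_{d_p},\qquad r_j\in\mathbb Q_{>0}.$$
The kernel is *of Dirichlet type* if, in addition, $u-\sum_F\ell_F\log\ell_F$ is affine. Then $K_{x,h}(y)\propto\prod_F\ell_F(y)^{\ell_F(x)/h}$ is a product of Dirichlet kernels. When the vertices belong to $h\mathbb Z^d$, the multinomial theorem gives
$$c^\sharp_h(y)=\prod_{j=1}^p\prod_{i=1}^{d_j}(1+ih/r_j). \tag{2.1}$$

2. *Polytope kernels.* On any polytope, $u=\sum_F\ell_F\log\ell_F$ gives $K_{x,h}(y)\propto\prod_F\ell_F(y)^{\ell_F(x)/h}e^{-\ell_F(y)/h}$.

3. *A kernel on the unit ball.* The potential $u(x)=-(1-\|x\|^2)^{1/2}$ gives $K_{x,h}(y)\propto\exp\{(x\cdot y-1)/(h\sqrt{1-\|y\|^2})\}$.

We write $|Q|$ for the volume of $Q$, and $O(h^\infty)$ for a quantity that is $O(h^m)$ for every $m$.

## 3. Results on the normalizing variable

### 3.1. Why the mass is close to one

**Proposition 3.1.** *Under (A0), $c_h(y)\le4^d$ for all $y\in\Omega$ and $h>0$. Consequently, for every pdf $f$,*
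$$\mathbb P(|C_n-\mathbb EC_n|>\varepsilon)\le2\exp(-2n\varepsilon^2/16^d).$$
*For every deterministic sequence $h_n\to0$, we have $C_n\to1$ almost surely and in every $L^p$, $p<\infty$.*

**Proof.** Fix $y$ and put $U=(u-L_y)/h\ge0$ and $A=\int_{\mathbb T}e^{-U}$. Let $\Lambda_{y'}$ be the tangent affine function of $U$ at $y'$. Then $1/K_{x,h}(y)=\int e^{\Lambda_{y'}(x)}dy'$. For $y'=(x+w)/2$ with $w\in\Omega$,
$$\Lambda_{y'}(x)=2U(y')-\Lambda_{y'}(w)\ge2U(y')-U(w).$$
This change of variables and the Cauchy–Schwarz inequality yield
$$K_{x,h}(y)\le\frac{2^d}{\int e^{2U((x+w)/2)-U(w)}dw}\le\frac{2^d}{A^2}\int e^{-2U((x+w)/2)-U(w)}dw .$$
Since $\int_{\mathbb T}e^{-2U((x+w)/2)}dx\le2^dA$, integration in $x$ gives $c_h(y)\le4^d$.

Hoeffding's inequality now gives the tail bound. By Proposition 3.2 and dominated convergence, $\mathbb EC_n\to1$. The Borel–Cantelli lemma and the boundedness of $C_n$ finish the proof. $\square$

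The next expansion is a real-variable form of the classical Bergman expansion; see Lu [18] and Zelditch [23].

**Proposition 3.2.** *Under (A0), there are smooth functions $a_j$ such that, locally uniformly on $\Omega$ as $h\to0$,*
$$c_h\sim1+\sum_{j\ge1}a_jh^j,\qquad c_h^\sharp-c_h=O(h^\infty),\qquad a_1=-\frac12\sum_{i,j}\partial_i\partial_jV_{ij}.$$

**Remark 3.3.** If $d=1$ and $a_1$ is constant, then $V$ is quadratic. It vanishes at both endpoints, because $u'$ is unbounded there. Thus the kernel is a rescaled beta kernel. In higher dimensions, the constancy of $a_1$ is the constant scalar curvature equation of [1], which has many other solutions.

### 3.2. When the mass is not random

Our main result requires only (A0).

**Theorem 3.4.** *Under (A0), the following statements are equivalent.*

*(i) For infinitely many integers $k$, the variable $C_n^\sharp$ with $h=1/k$ does not depend on the sample in $\Omega^n$.*

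*(ii) The kernel is of Dirichlet type.*

Thus no potential has property (i) on a disc, a hexagon or a square pyramid. For the continuous mass, the corresponding statement is as follows.

**Theorem 3.5.** *Under (A0) and (A1), the following statements are equivalent.*

*(i) There are deterministic numbers $\gamma_h$ such that $C_n=\gamma_h+O(h^\infty)$ as $h\to0$, for each fixed sample in $\Omega^n$.*

*(ii) All the functions $a_j$ are constant.*

*(iii) The kernel is of Dirichlet type.*

*If they fail, there is $j\ge1$ such that $\liminf_{h\to0}nh^{-2j}\operatorname{Var}(C_n)>0$ for every pdf that is positive almost everywhere on $\mathbb T$.*

The two proofs share one mechanism. A non-random mass gives an identity for the lattice points of $k\mathbb T$, and this identity extends to complex $k$. The boundary behaviour of the kernel then forces the lattice-point generating function to vanish at a particular negative value of $k$. The resulting cancellation between vertices splits off a simplex factor.

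## 4. An illustration and two applications

### 4.1. A kernel on a trapezoid

Fix $b\in(0,1)$ with $b\ne1/2$, and put
$$m(x)=bx_1+(1-b)(1-x_1),\qquad \mathbb T=\{0\le x_1\le1,\ 0\le x_2\le m(x)\}.$$
With $\phi(s)=s\log s$, take
$$u=\phi(x_1)+\phi(1-x_1)+\phi(x_2)+\phi(m-x_2)-\phi(m).$$
This potential satisfies (A0) and the analytic conditions in (A1). The gradient of $m-x_2$, however, is not integral.

Write $k=1/h$ and
$$B(N,a;p)=\frac{\Gamma(N+1)\,p^a(1-p)^{N-a}}{\Gamma(a+1)\Gamma(N-a+1)}.$$
Substitute $y_2=m(y)r$ in (1.1). The Jacobian $m(y)$ has mean $(km(x)+1)/(k+2)$ when $y_1$ has the beta law with parameters $kx_1+1$ and $k(1-x_1)+1$. Therefore
$$K_{x,h}(y)=(k+1)(k+2)\,B(k,kx_1;y_1)\,B\big(km(x),kx_2;y_2/m(y)\big).$$
Proposition 3.2 and (2.1), applied to the beta kernel, show that $\int_0^NB(N,a;p)\,da=1+O(N^{-\infty})$ for $0<p<1$. Integrating first in $x_2$ and then in $x_1$ gives
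$$c_h(y)=(1+h)(1+2h)+O(h^\infty).$$

This support is not a product of simplices, so the lattice condition in Theorem 3.5 cannot be removed. The cancellation is analogous to the one in [8]. We do not classify the examples outside (A1).

### 4.2. Bayes' uniform marginal

Bayes observed that a uniform prior on a success probability makes the number of successes uniform. Theorem 3.4 gives a multivariate converse.

**Corollary 4.1.** *Consider a natural exponential family on a finite subset of $\mathbb Z^d$, with $d$-dimensional convex hull $\mathbb T$. Give its mean the uniform prior on $\mathbb T$. The sum of $k$ observations is marginally uniform on $k\mathbb T\cap\mathbb Z^d$ for infinitely many $k$ if and only if the family is a product of multinomial families, up to an affine automorphism of $\mathbb Z^d$.*

**Proof.** Let $\kappa$ be the cumulant function and $u$ its Legendre transform, which satisfies (A0). Write $e^{k\kappa}=\sum_\alpha b_{k,\alpha}e^{\alpha\cdot\theta}$. The marginal probability of $\alpha$ is $b_{k,\alpha}Z_{1/k}(\alpha/k)/|\mathbb T|$. It is constant on $k\mathbb T\cap\mathbb Z^d$ exactly when $\sum_\alpha e^{\alpha\cdot\theta-k\kappa}/Z_{1/k}(\alpha/k)$ is constant in $\theta$. Theorem 3.4 applies. $\square$

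### 4.3. Regular quantizations

Let $M$ be a compact complex manifold of dimension $d$, with a positive Hermitian line bundle $\mathcal L$ of curvature form $\omega\in c_1(\mathcal L)$. The Bergman function is $\rho_k=\sum_j|s_j|^2$, where $(s_j)$ is an orthonormal basis of $H^0(M,\mathcal L^k)$ for the volume $\omega^d/d!$. We use two published facts.

**(F1)** (Catlin [9], Zelditch [22].) The function $k^{-d}\rho_k$ has an asymptotic expansion in powers of $1/k$, uniformly on $M$, with smooth coefficients. The coefficient of $1/k$ is a positive multiple of the scalar curvature (Lu [18]).

**(F2)** (Guillemin [15], Abreu [1]; see also [23].) Polarized toric manifolds correspond to Delzant polytopes with integer vertices. Torus-invariant Kähler forms in $c_1(\mathcal L)$ correspond to potentials satisfying (A0) and (A1). On the open orbit, with $\theta_j=\log|\zeta_j|^2$, one has $\omega=(i/2\pi)\partial\bar\partial\kappa$. The volume is pushed forward to $dy$, and $V$ is bounded. The monomials $\zeta^\alpha$, $\alpha\in k\mathbb T\cap\mathbb Z^d$, form an orthogonal basis of $H^0(M,\mathcal L^k)$, with pointwise squared norms $e^{\alpha\cdot\theta-k\kappa}$.

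In particular, $k^{-d}\rho_k=c^\sharp_{1/k}$ on the open orbit.

**Corollary 4.2.** *Let $(M,\mathcal L)$ be a polarized compact toric manifold, and let $\omega\in c_1(\mathcal L)$ be any Kähler form. Suppose that all coefficients in (F1) are constant, as happens when $\rho_k$ is constant for infinitely many $k$. Then $(M,\omega)$ is a product of projective spaces, each with a multiple of its Fubini–Study metric.*

**Proof.** The scalar curvature is constant. By Calabi [7], the identity component of the isometry group is then a maximal compact subgroup of $\operatorname{Aut}_0(M)$. After an automorphism, $\omega$ is therefore torus-invariant. Apply (F2), Proposition 3.2 and Theorem 3.5. On a simplex, $\sum_F\ell_F\log\ell_F$ is the potential of a multiple of the Fubini–Study metric. $\square$

## 5. Proofs of Proposition 3.2 and of Theorems 3.4 and 3.5

**Proof of Proposition 3.2.** Put $D(x,y)=u(x)-L_y(x)$ and $B_h(x)=\int e^{-D(x,y')/h}dy'$. Then $K_{x,h}(y)=e^{-D(x,y)/h}/B_h(x)$.

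For $y'=x+\lambda(w-x)$ with $w\in\Omega$ and $0<\lambda\le1/2$, convexity gives
$$D(x,y')\le u(x)-2u(y')+u(2y'-x).$$
By uniform continuity, this is at most any given $\varepsilon$ when $\lambda$ is small. Hence $B_h(x)\ge\lambda^d|\mathbb T|e^{-\varepsilon/h}$ for all $x\in\mathbb T$. When $y$ stays in a compact subset of $\Omega$ and $x$ stays away from $y$, $D(x,y)$ has a positive lower bound. Such targets contribute exponentially little to $c_h$ and $c_h^\sharp$.

For $x\in\Omega$, the function $D(x,\cdot)$ increases along rays from $x$, and its Hessian at $x$ is $\nabla^2u(x)$. Laplace's method gives a full expansion of $B_h(x)$, with leading term $(2\pi h)^{d/2}\det V(x)^{1/2}$. It can be differentiated in $x$, since $\|\nabla u(y')\|=O(1+D(x,y'))$ locally uniformly in $x$. A second application of Laplace's method, in the variable $x$, gives the expansion of $c_h$.

Near $x=y$, the derivatives of order $m$ of $x\mapsto K_{x,h}(y)$ are $O(h^{-(d+m)/2})$. After a smooth cutoff, Poisson summation gives $c_h^\sharp-c_h=O(h^{(m-d)/2})$ for every $m>d$.

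Finally, $(y-x)K_{x,h}(y)=-hV(y)\nabla_yK_{x,h}(y)$. For $\varphi\in C_c^\infty(\Omega)$, Taylor's formula and integration by parts give
$$\int K_{x,h}\varphi=\varphi(x)+h\sum_{i,j}\Big(\partial_jV_{ij}\,\partial_i\varphi+\frac12V_{ij}\,\partial_i\partial_j\varphi\Big)(x)+O(h^2).$$
Integrating in $x$ identifies $a_1$. $\square$

We now prepare the proofs of the two theorems. Replacing $(\mathbb T,u)$ by $(q\mathbb T,qu(\cdot/q))$ only rescales the variables and the bandwidth. Under (A1), we may thus assume that the vertices are integral.

Let $Q$ be a Delzant polytope with integer vertices. At a vertex $w$, let $(e_{w,F})_{F\ni w}$ be the lattice basis dual to $(\nabla\ell_F)_{F\ni w}$. Call a real vector $t$ *generic* if all products $e_{w,F}\cdot t$ are non-zero. For generic $t$ and $s\in\mathbb C$, define
$$\chi_Q(s,t)=\sum_we^{s\,w\cdot t}R_w(t),\qquad R_w(t)=\prod_{F\ni w}(1-e^{e_{w,F}\cdot t})^{-1}.$$
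Brion's formula [5] states that, for integers $k\ge1$, $\chi_Q(k,t)$ is the sum of $e^{\alpha\cdot t}$ over the lattice points $\alpha$ of $kQ$. The number $N_Q(k)$ of these points is a polynomial of degree $\dim Q$, the Ehrhart polynomial.

With $\theta=\nabla u(y)$, put
$$\psi_t(y)=\kappa(\theta+t)-\kappa(\theta),\qquad \Psi(s,t)=\frac1{|\mathbb T|}\int_\Omega e^{s\psi_t(y)}dy.$$
Since $|\psi_t|\le C\|t\|$, the function $\Psi$ is entire in $s$ and continuous in $t$, with $\Psi(s,0)=1$.

**Lemma 5.1.** *Assume (A0) and (A1), with integer vertices. Suppose that:*

*(a) for each $\tau\in\mathbb R^d$, the map $h\mapsto\Psi(1/h,h\tau)$ extends to a real analytic function on $\mathbb R$;*

*(b) along an infinite set of integers $k$, the oscillation of $c^\sharp_{1/k}$ over $\Omega$ is $O(k^{-\infty})$.*

*Then, for all $s\in\mathbb C$ and all generic $t$,*
$$\chi_{\mathbb T}(s,t)=N_{\mathbb T}(s)\Psi(s,t). \tag{5.1}$$

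**Proof.** The integral of $c^\sharp_{1/k}$ is $k^{-d}N_{\mathbb T}(k)$. By (b),
$$c^\sharp_{1/k}=k^{-d}N_{\mathbb T}(k)/|\mathbb T|+O(k^{-\infty})$$
uniformly on $\Omega$. Let $y_t=\nabla\kappa(\theta+t)$. By (1.1),
$$e^{\alpha\cdot t}K_{\alpha/k,1/k}(y)=e^{k\psi_t(y)}K_{\alpha/k,1/k}(y_t).$$
Summing over $\alpha$ and integrating in $y$ gives
$$k^{-d}\chi_{\mathbb T}(k,t)=\int e^{k\psi_t(y)}c^\sharp_{1/k}(y_t)\,dy.$$

Take $t=\tau/k$ with $\tau$ generic, so that $k\psi_t$ is bounded. Along the sequence $h=1/k$, we obtain
$$h^d\chi_{\mathbb T}(1/h,h\tau)-h^dN_{\mathbb T}(1/h)\Psi(1/h,h\tau)=O(h^\infty).$$
The left side is real analytic in $h\in\mathbb R$, so it vanishes identically. This proves (5.1) for $s>0$. Both sides are entire in $s$. $\square$

The term of first order in $t$ in (5.1) is the barycentre condition of Ono [20]. The next result uses the whole identity, at negative $s$.

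**Proposition 5.2.** *Under (A0) and (A1), with integer vertices, identity (5.1) implies that the kernel is of Dirichlet type.*

**Proof.** Suppose that, in lattice coordinates, $\mathbb T=P\times Q$, where $P$ is a product of dilated standard simplices and $\dim Q\ge1$. Initially, $P$ is a point. Steps 1–3 split at least one more simplex off $Q$.

By (2.1), Lemma 5.1 applies to the Dirichlet kernel on $P$. Indeed, (a) holds because its $\psi_t$ is the cumulant function of a law on a fixed finite set. Hence $\chi_P(s,t')\to N_P(s)$ as $t'\to0$. Both $\chi$ and $N$ are multiplicative over products, so (5.1) yields
$$\chi_Q(s,t)=N_Q(s)\,\Psi(s,(0,t)). \tag{5.2}$$

In Steps 1–3, facets and vertices are those of $Q$. Let $W$ be the maximum of $\ell_F(w)$ over all facets and vertices, so that
$$0\le\ell_F\le W\quad\text{on }Q\text{, for every }F. \tag{5.3}$$
Place the origin at a vertex where this maximum is attained. Choose lattice coordinates in which the facets through $0$ are $F_i=\{x_i=0\}$, with $\ell_{F_i}=x_i$. Write $e_i$ for the coordinate vectors.

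Call a facet *far* if $\ell_F(0)=W$. Let $m\ge1$ be the largest number of far facets having a common point. Below, $\xi$ is a generic vector with negative coordinates.

*Step 1: $N_Q$ vanishes to order at least $m$ at $-1/W$.*

Since $x\cdot\xi\le0$ on $Q$, the quantity $\psi_{(0,\lambda\xi)}(y)$ is non-positive and decreases to a limit $-g(y)$ as $\lambda\to\infty$. For $s>0$, we have $\chi_Q(s,\lambda\xi)\to1$, because only the vertex $0$ contributes. Thus (5.2) gives
$$N_Q(s)\,\frac1{|\mathbb T|}\int e^{-sg(y)}dy=1,\qquad s>0. \tag{5.4}$$

The function $\kappa$ differs from the support function of $P\times Q$ by at most $\sup|u|$. Writing $\theta_Q$ and $y_Q$ for the components along $Q$, it follows that
$$g(y)=\max_{x\in Q}x\cdot\theta_Q+O(1).$$
By (A1), $\theta_Q=\sum_F\nabla\ell_F\log\ell_F(y_Q)+O(1)$. Hence
$$g(y)=-\sum_F\ell_F(0)\log\ell_F(y_Q)+\max_{x\in Q}\sum_F\ell_F(x)\log\ell_F(y_Q)+O(1).$$
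The maximum is bounded above by (5.3). It is bounded below by taking $x=y_Q$. Therefore $e^{-g}$ lies between two positive multiples of $\prod_F\ell_F(y_Q)^{\ell_F(0)}$.

Near any point of $Q$, the vanishing $\ell_F$ form part of a coordinate system. The integral in (5.4) is consequently finite and holomorphic for $\operatorname{Re}s>-1/W$, and (5.4) persists there. Near a vertex lying on $m$ far facets, the integral is at least $c(s+1/W)^{-m}$ as $s\downarrow-1/W$. This proves the claim. The computation is the usual one for the first pole of a local zeta integral.

*Step 2: the vertices that cancel the origin form a cube.*

As $\Psi$ is entire in $s$, (5.2) shows that $\chi_Q(\cdot,t)$ also vanishes to order at least $m$ at $-1/W$. Taking $t=\lambda\xi$, we get
$$\sum_w(w\cdot\xi)^j\,e^{-\lambda w\cdot\xi/W}R_w(\lambda\xi)=0,\qquad 0\le j<m. \tag{5.5}$$

Call a facet $F\ni w$ *ascending at $w$* if $e_{w,F}\cdot\xi>0$. Let $\nu(w)$ be the number of such facets. Since $-w=\sum_{F\ni w}\ell_F(0)e_{w,F}$, as $\lambda\to\infty$,
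$$e^{-\lambda w\cdot\xi/W}R_w(\lambda\xi)\sim(-1)^{\nu(w)}\exp\Big\{\lambda\sum_{F\ni w}\Big(\frac{\ell_F(0)}W-\mathbb 1_{\{e_{w,F}\cdot\xi>0\}}\Big)e_{w,F}\cdot\xi\Big\}.$$
By (5.3), each summand in the exponent is non-positive. All of them vanish exactly when the following holds:

$(*)$ every facet ascending at $w$ is far, and every other facet through $w$ contains $0$.

Let $\mathcal V(\xi)$ be the set of vertices satisfying $(*)$. It contains $0$ and is locally constant in $\xi$. Letting $\lambda\to\infty$ in (5.5) therefore gives polynomial identities on an open set of vectors $\xi$. Comparing their coefficients,
$$\sum_{w\in\mathcal V(\xi)}(-1)^{\nu(w)}p(w)=0\quad\text{for every polynomial }p\text{ of degree}<m. \tag{5.6}$$

If $w\in\mathcal V(\xi)$, then $-w/W$ is a sum of vectors $e_{w,F}$, hence a lattice vector. By (5.3), $w=W\mathbb 1_J$ for some index set $J$. The facets containing both $w$ and $0$ are the $F_i$ with $i\notin J$. The remaining $|J|$ facets through $w$ are far, so $\nu(w)=|J|\le m$.

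Let $\mathcal J$ be the family of these sets $J$, and put
$$q(z)=\sum_{J\in\mathcal J}(-1)^{|J|}\prod_{i\in J}z_i.$$
This polynomial is affine in each variable and has degree at most $m$. Apply (5.6) to products of distinct coordinates. It shows that all derivatives of $q$ of order less than $m$ vanish at $(1,\dots,1)$. Taylor's formula at that point gives
$$q(z)=\sum_{J\in\mathcal J,\ |J|=m}\ \prod_{i\in J}(1-z_i).$$
Since $q(0)=1$, this sum has exactly one term, indexed by a set $J(\xi)$. Comparing coefficients, we conclude that
$$\mathcal V(\xi)=\{W\mathbb 1_J:J\subseteq J(\xi)\},\qquad|J(\xi)|=m. \tag{5.7}$$

*Step 3: splitting off simplices.*

Let $I=\{i:We_i\in Q\}$. By (5.7), $I$ contains every $J(\xi)$, so it is non-empty. For $i\in I$, the point $We_i$ is a vertex. It lies on the facets $F_l$, $l\ne i$, and on exactly one further facet $G_i$.

Let $G$ be a facet not containing $0$, and let $i\in I$. We have
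$$0<\ell_G(0)\le W,\qquad0\le\ell_G(0)+W\partial_i\ell_G\le W,\qquad\partial_i\ell_G\in\mathbb Z.$$
Thus either $\partial_i\ell_G=0$, or $\partial_i\ell_G=-1$ and $G$ is far. The second case occurs exactly when $G=G_i$. Also, a far $\ell_G$ attains its maximum over $Q$ at $0$, so all its partial derivatives are non-positive.

Partition $I$ into blocks $B$ according to the facet $G_i$, which we now denote by $G_B$. We have shown that
$$\ell_{G_B}(x)=W-\sum_{i\in B}x_i-\sum_{l\notin I}g_{B,l}\,x_l,\qquad g_{B,l}\in\{0,1,2,\dots\}. \tag{5.8}$$
Apart from the $G_B$ and the $F_i$ with $i\in I$, no facet inequality involves $(x_i)_{i\in I}$.

Choose one index $i_B$ in each block. The point $W\sum_Be_{i_B}$ satisfies every facet inequality and lies on all the far facets $G_B$. Hence there are at most $m$ blocks. On the other hand, $W\mathbb 1_{J(\xi)}\in Q$, so by (5.8) the set $J(\xi)$ has at most one element in each block. Since $|J(\xi)|=m$, it meets every block, whatever the generic negative vector $\xi$.

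Suppose that some $g_{B,l}\ge1$. Choose $\xi$ with $\xi_i<\xi_l<0$ for all $i\in B$, and take $i\in B\cap J(\xi)$. At the vertex $w=We_i$,
$$e_{w,F_l}=e_l-g_{B,l}\,e_i,\qquad e_{w,F_l}\cdot\xi\ge\xi_l-\xi_i>0.$$
So $F_l$ is ascending at $w$, although it is not far. This contradicts $w\in\mathcal V(\xi)$.

All the $g_{B,l}$ therefore vanish, and $Q=\prod_BW\Sigma_{|B|}\times Q'$. Here $Q'$ is a point or a Delzant polytope with integer vertices. By induction, $\mathbb T$ is a product of dilated standard simplices.

*Step 4: identification of the potential.*

We adapt the convexity argument for uniqueness of toric extremal metrics, due to Guan [14]. Let $u_0=\sum_F\ell_F\log\ell_F$ on $\mathbb T$, with inverse Hessian $V_0$. Both $u$ and $u_0$ satisfy (5.1), so they have the same function $\Psi$. Since $V$ and $V_0$ are bounded, we may differentiate $\Psi(1/h,h\tau)$ at $h=0$. This gives
$$\int_\Omega e^{\tau\cdot y}\,\tau^{\top}(V-V_0)\tau\,dy=0\qquad\text{for all }\tau.$$

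Differentiation in $\tau$ shows that $\int\operatorname{tr}\{(V-V_0)\nabla^2\varphi\}=0$ for all polynomials $\varphi$. By approximation, this holds for every $\varphi$ that is smooth near $\mathbb T$. By (A1), we may take $\varphi=u_0-u$, obtaining
$$\int_\Omega\{\operatorname{tr}(VV_0^{-1})+\operatorname{tr}(V_0V^{-1})-2d\}\,dy=0.$$
The integrand is $\sum_i(\lambda_i+\lambda_i^{-1}-2)$, where the $\lambda_i>0$ are the eigenvalues of $VV_0^{-1}$. Hence $V=V_0$, and $u-u_0$ is affine. $\square$

**Proof of Theorem 3.4.** Formula (2.1) shows that (ii) implies (i). Conversely, let $\mathcal K$ be an infinite set of integers for which $c^\sharp_{1/k}$ is a positive constant. Write $N_k=\#(k\mathbb T\cap\mathbb Z^d)$. We first establish (A1).

*The support is a polytope.* For $k\in\mathcal K$, (1.1) gives
$$e^{k\kappa(\theta)}=\sum_{\alpha\in k\mathbb T\cap\mathbb Z^d}b_{k,\alpha}e^{\alpha\cdot\theta},\qquad b_{k,\alpha}=\frac{|\mathbb T|}{N_kZ_{1/k}(\alpha/k)}>0. \tag{5.9}$$
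Thus $\pi_{k,y}(\alpha)=b_{k,\alpha}e^{\alpha\cdot\theta-k\kappa(\theta)}$ is a probability distribution with mean $ky$, and
$$\int_\Omega\pi_{k,y}(\alpha)\,dy=|\mathbb T|/N_k. \tag{5.10}$$
In particular, $k\mathbb T$ is the convex hull of its lattice points.

*The polytope is Delzant.* Fix a vertex $v$ and $k_0\in\mathcal K$. Let $\sigma$ be the cone generated by $\mathbb T-v$. For $x\in\sigma$, put
$$\Gamma=\operatorname{conv}\big((\sigma\cap\mathbb Z^d)\setminus\{0\}\big),\qquad\delta(x)=\sup\{\lambda\ge0:x\in\lambda\Gamma\}.$$

Let $\theta$ tend to infinity in (5.9) along an interior direction of the normal cone at $v$. This shows that $b_{k,kv}^{1/k}$ does not depend on $k$. Hence $\pi_{k,y}(kv)=\pi_{k_0,y}(k_0v)^{k/k_0}$. The formula for the mean gives
$$k_0(y-v)\in\{1-\pi_{k_0,y}(k_0v)\}\,\Gamma,$$
so that $\pi_{k_0,y}(k_0v)\ge1-k_0\delta(y-v)$. By (5.10) and the homogeneity of $\delta$,
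$$\frac{k^d|\mathbb T|}{N_k}\ge\int_{k(\mathbb T-v)}\big(1-k_0\delta(x)/k\big)_+^{k/k_0}dx.$$
The left side tends to one. Fatou's lemma yields
$$1\ge\int_\sigma e^{-\delta(x)}dx=d!\,|\sigma\setminus\Gamma|.$$
The last quantity is the classical multiplicity of the toric singularity at $v$.

Up to a null set, $\sigma\setminus\Gamma$ is the disjoint union of the pyramids with apex $0$ over the bounded facets of $\Gamma$. The cones over these facets cover $\sigma$. Each pyramid is a lattice polytope, so its volume is at least $1/d!$. Equality holds only for a simplex spanned by a lattice basis. There is therefore a single pyramid, and $\sigma$ is generated by a lattice basis $e_1,\dots,e_d$.

*The potential satisfies (A1).* Write $y-v=\sum_ix_ie_i$ and $z_i=e^{e_i\cdot\theta}$. By (5.9),
$$\kappa=v\cdot\theta+\Phi(z),\qquad\Phi=k_0^{-1}\log P_v.$$
Here $P_v$ is a polynomial with non-negative coefficients, whose constant and linear coefficients are all positive. Thus $x_i=z_i\partial_i\Phi(z)$, with $\partial_i\Phi>0$ on $[0,\infty)^d$.

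On each stratum $\{z_i=0\text{ for }i\in I,\ z_j>0\text{ for }j\notin I\}$, this map is, up to the factor $k_0$, the mean map of a finite exponential family. It is a bijection onto the relative interior of the corresponding face. At a point of the stratum, the full Jacobian matrix is block triangular. One diagonal block is $\operatorname{diag}(\partial_i\Phi)_{i\in I}$. The other is a positive definite covariance matrix times a positive diagonal matrix.

The inverse function theorem now shows that $z_i/x_i$ is positive and analytic near each point of these relative interiors. Consequently,
$$u=\sum_ix_i\log z_i-\Phi(z)=\sum_ix_i\log x_i+\text{an analytic function}.$$
The Hessian of $u$ along a face is a positive multiple of the inverse covariance matrix. Letting $v$ range over the vertices proves (A1).

*Conclusion.* Every $k\in\mathcal K$ is a multiple of the least common denominator of the vertices, so we may rescale to integer vertices. Condition (b) of Lemma 5.1 holds by hypothesis. Moreover,
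$$\psi_t(y)=k_0^{-1}\log\sum_\alpha\pi_{k_0,y}(\alpha)e^{\alpha\cdot t}.$$
This function vanishes at $t=0$. Near each real $t$, it has a bounded holomorphic extension, uniformly in $y$. Hence (a) holds as well. Lemma 5.1 and Proposition 5.2 give (ii). $\square$

**Proof of Theorem 3.5.** Statements (i) and (ii) are equivalent by Proposition 3.2. That proposition and (2.1) also show that (iii) implies (ii).

Assume (ii), and rescale to integer vertices. By (F1) and (F2), the expansion of $c^\sharp_{1/k}$ is uniform on all of $\Omega$. Its coefficients are the constants $a_j$. This gives condition (b) of Lemma 5.1.

Each vertex $v$ defines a standard chart $\mathbb C^d$ of the toric manifold $M$. In it, $|\zeta_F|^2=e^{e_{v,F}\cdot\theta}$, and $\Phi_v(\zeta)=\kappa-v\cdot\theta$ is a smooth Kähler potential. The scalar curvature is constant, so $\Phi_v$ solves an analytic elliptic equation. Smooth solutions of such equations are real analytic (Morrey [19]). Therefore
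$$\psi_t=v\cdot t+\Phi_v\big((e^{e_{v,F}\cdot t/2}\zeta_F)_F\big)-\Phi_v(\zeta)$$
is real analytic on $M\times\mathbb R^d$ and vanishes at $t=0$. Since $M$ is compact, condition (a) follows. Lemma 5.1 and Proposition 5.2 give (iii).

Finally, suppose that (ii) fails, and let $a_j$ be the first non-constant coefficient. For independent $X$ and $X'$ with pdf $f$, Fatou's lemma gives
$$\liminf_{h\to0}nh^{-2j}\operatorname{Var}(C_n)=\liminf_{h\to0}\frac{\mathbb E\{c_h(X)-c_h(X')\}^2}{2h^{2j}}\ge\frac12\mathbb E\{a_j(X)-a_j(X')\}^2>0.\quad\square$$

## References

[1] Abreu, M. (2003). Kähler geometry of toric manifolds in symplectic coordinates. *Fields Institute Communications* **35** 1–24.

[2] Aitchison, J. and Lauder, I. J. (1985). Kernel density estimation for compositional data. *Journal of the Royal Statistical Society C* **34** 129–137.

[3] Arezzo, C., Loi, A. and Zuddas, F. (2012). On homothetic balanced metrics. *Annals of Global Analysis and Geometry* **41** 473–491.

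[4] Bertin, K., Genest, C., Klutchnikoff, N. and Ouimet, F. (2023). Minimax properties of Dirichlet kernel density estimators. *Journal of Multivariate Analysis* **195** 105158.

[5] Brion, M. (1988). Points entiers dans les polyèdres convexes. *Annales Scientifiques de l'École Normale Supérieure* **21** 653–663.

[6] Cahen, M., Gutt, S. and Rawnsley, J. (1993). Quantization of Kähler manifolds II. *Transactions of the American Mathematical Society* **337** 73–98.

[7] Calabi, E. (1985). Extremal Kähler metrics II. In *Differential Geometry and Complex Analysis* 95–114. Springer, Berlin.

[8] Cannas Aghedu, F. and Loi, A. (2019). The Simanca metric admits a regular quantization. *Annals of Global Analysis and Geometry* **56** 583–596.

[9] Catlin, D. (1999). The Bergman kernel and a theorem of Tian. In *Analysis and Geometry in Several Complex Variables* 1–23. Birkhäuser, Boston.

[10] Chen, S. X. (1999). Beta kernel estimators for density functions. *Computational Statistics and Data Analysis* **31** 131–145.

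[11] Diaconis, P. and Ylvisaker, D. (1979). Conjugate priors for exponential families. *Annals of Statistics* **7** 269–281.

[12] Donaldson, S. K. (2001). Scalar curvature and projective embeddings, I. *Journal of Differential Geometry* **59** 479–522.

[13] Esstafa, Y., Kokonendji, C. C. and Ngô, T.-B.-T. (2023). New developments on (non-)normalized continuous associated-kernel density estimators. Preprint hal-04112846.

[14] Guan, D. (1999). On modified Mabuchi functional and Mabuchi moduli space of Kähler metrics on toric bundles. *Mathematical Research Letters* **6** 547–555.

[15] Guillemin, V. (1994). Kaehler structures on toric varieties. *Journal of Differential Geometry* **40** 285–309.

[16] Kokonendji, C. C. and Somé, S. M. (2018). On multivariate associated kernels to estimate general density functions. *Journal of the Korean Statistical Society* **47** 112–126.

[17] Libengué Dobélé-Kpoka, F. G. B. and Kokonendji, C. C. (2017). The mode-dispersion approach for constructing continuous associated kernels. *Afrika Statistika* **12** 1417–1446.

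[18] Lu, Z. (2000). On the lower order terms of the asymptotic expansion of Tian–Yau–Zelditch. *American Journal of Mathematics* **122** 235–273.

[19] Morrey, C. B. (1958). On the analyticity of the solutions of analytic non-linear elliptic systems of partial differential equations, I. *American Journal of Mathematics* **80** 198–218.

[20] Ono, H. (2011). A necessary condition for Chow semistability of polarized toric manifolds. *Journal of the Mathematical Society of Japan* **63** 1377–1389.

[21] Tate, T. (2008). Bernstein measures on convex polytopes. arXiv:0805.3379.

[22] Zelditch, S. (1998). Szegő kernels and a theorem of Tian. *International Mathematics Research Notices* **1998** 317–331.

[23] Zelditch, S. (2009). Bernstein polynomials, Bergman kernels and toric Kähler varieties. *Journal of Symplectic Geometry* **7** 51–76.
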